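# A Short Proof of the Sample Error Bound for Vector-Valued Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**— *The sample error of the vector-valued regularized least-squares algorithm (RLS) is at most $6\kappa D\log(2/\delta)/(\sqrt n\lambda)$ with confidence $1-\delta$. The known proof, due to Smale and Zhou for scalar outputs and to Liu and Liao for vector outputs, needs a Bernstein-type inequality in Hilbert space, a uniform bound on the residuals, and a separate argument for small $\lambda$. In this paper, we give a self-contained proof that needs none of the three. We compare the estimators of two independent samples with the estimator of their union, which is unchanged when examples are exchanged between the samples. This gives the bound for every $n$ and $\lambda$, with the smaller factor $1+\sqrt{8\log(2/\delta)}$ in place of $6\log(2/\delta)$. The total error bound and a multi-class classification bound follow.*

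**Keywords:** Sample error, vector-valued regularized least-squares algorithm, symmetrization, multi-class classification

## 1. Introduction

The distance between the RLS estimator and its population counterpart, measured in the norm of the reproducing kernel Hilbert space (RKHS), is a basic quantity in learning theory. In [1], Smale and Zhou bound it for scalar outputs, using a Bernstein-type inequality derived from the martingale inequalities of Pinelis [2]. In [3], Liu and Liao carry this proof over to vector outputs. The result is their Theorem 1, on which their other error bounds rest. In [4], Park and Muandet use only a second moment, so their bound has $\delta^{-1/2}$ in place of $\log(2/\delta)$. In [5], [6], sharper rates are obtained under additional spectral and smoothness assumptions.

The simplest earlier proof of the full bound that we know is that of [1], [3]. Its difficulty is that the residuals of the population solution have root mean square at most $D$, while the available uniform bound is $D(1+\kappa/\sqrt\lambda)$. A Hoeffding-type inequality based on this uniform bound loses the factor $1+\kappa/\sqrt\lambda$. The Bernstein-type inequality moves the loss into a second term. That term can be absorbed only when $\lambda$ is large enough, so small $\lambda$ needs another argument.

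In this paper, we avoid the difficulty by using the residuals of the estimator fitted to the union of two samples. Their sum of squares is at most $2nD^2$ for *every* realization of the data. Exchanging examples between the samples leaves this estimator fixed and produces random signs, and a sum with random signs is controlled by its sum of squares alone.

Several ingredients come from earlier work. The perturbation inequality (9) below is used in [1], [3], and the second moment bound (10) is in [4]. Exchanging examples with a second sample goes back to Vapnik and Chervonenkis [7], and reference objects that depend symmetrically on both samples appear in Catoni's exchangeable priors [8]. In [9], Zhang controls leave-one-out estimators by the residuals of the full-sample fit. Lemma 1 is classical: its proof is Khintchine's even moment argument [10], and the hyperbolic cosine of the norm is used in [2]. Our contribution is the comparison (11) through the pooled estimator and the resulting proof, which we have not seen elsewhere.

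Section 2 fixes the notation. Section 3 states the regression bounds and compares the proofs, Section 4 treats classification, and Section 5 concludes. Appendix A contains the proof of the main theorem, which invokes none of the cited results.

## 2. Preliminaries and Notations

The setting is that of [3]. Let $\rho$ be a probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^d$, and suppose that the Euclidean norm of the output satisfies $\|y\|_d\le D$ almost surely. The sample $\boldsymbol z=(z_1,\dots,z_n)$ consists of independent draws $z_i=(x_i,y_i)$ from $\rho$. We write $f_\rho(x)=\mathbb E[y\mid x]$ for the regression function, $\rho_{\mathcal X}$ for the law of $x$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X};\mathbb R^d)$.

### 2.1 Vector-Valued RKHS

Let $K$ be a positive definite kernel on $\mathcal X$ whose values are $d\times d$ matrices, and let $\mathcal H_K$ be its RKHS. As usual, $K$ is taken to be measurable and $\mathcal H_K$ separable. With $K_xy=K(\cdot,x)y$, the reproducing property reads

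$$\langle f,K_xy\rangle_K=\langle f(x),y\rangle_d .$$

We assume that $\kappa^2=\sup_x\|K(x,x)\|$ is finite. The reproducing property then gives

$$\|K_xy\|_K\le\kappa\|y\|_d,\qquad \|f(x)\|_d\le\kappa\|f\|_K. \tag{1}$$

### 2.2 Vector-Valued RLS Algorithm

Fix $\lambda>0$, and let $\mu$ be any probability measure on $\mathcal Z$ under which $\|y\|_d\le D$ almost surely. The *RLS solution for $\mu$* is the unique minimizer over $\mathcal H_K$ of the continuous, strongly convex quadratic functional

$$f\mapsto\int\|y-f(x)\|_d^2\,d\mu+\lambda\|f\|_K^2. \tag{2}$$

The estimator $f_{\boldsymbol z,\lambda}$ is the solution for the empirical measure of $\boldsymbol z$, and $f_\lambda$ is the solution for $\rho$. Equivalently, $f_\lambda$ minimizes $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$, which differs from (2) with $\mu=\rho$ by a constant.

For $g\in\mathcal H_K$ and $z=(x,y)$, put

$$\xi_g(z)=K_x\big(y-g(x)\big).$$

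If $g$ is the RLS solution for $\mu$, then

$$\int\xi_g\,d\mu=\lambda g,\qquad \int\|\xi_g\|_K^2\,d\mu\le\kappa^2D^2. \tag{3}$$

The equality says that the gradient of (2) vanishes at $g$. For the inequality, compare the values of (2) at $g$ and at $0$ to get $\int\|y-g(x)\|_d^2\,d\mu\le D^2$, and apply (1).

## 3. Error Bounds for Vector-Valued RLS Regression

We begin with the sample error.

**Theorem 1:** For every $n\ge1$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,

$$\|f_{\boldsymbol z,\lambda}-f_\lambda\|_K\le\frac{\kappa D}{\sqrt n\lambda}\Big(1+\sqrt{8\log(2/\delta)}\Big)\le\frac{5\kappa D\log(2/\delta)}{\sqrt n\lambda}. \tag{4}$$

*Proof:* The proof is given in Appendix A. ∎

Under the same hypotheses, Theorem 1 of [3] states that, with confidence $1-\delta$,

$$\|f_{\boldsymbol z,\lambda}-f_\lambda\|_K\le\frac{6\kappa D\log(2/\delta)}{\sqrt n\lambda},$$

so (4) contains that theorem in full. Both proofs start from a perturbation inequality and a second moment estimate. The proof in [1], [3] then needs the following steps:

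1. a Bernstein-type inequality for Hilbert space valued variables, which rests on an outside theorem;
2. bounds on $\|f_\lambda\|_K$, on $\|f_\lambda\|_\infty$, and hence on $\|\xi_{f_\lambda}(z)\|_K$;
3. absorption of an extra term of order $n^{-1}\lambda^{-3/2}$ when $\kappa/\sqrt{n\lambda}\le1/(3\log(2/\delta))$;
4. a different argument, through a bound on $\|f_{\boldsymbol z,\lambda}\|_K$, in the remaining case.

Here these steps are replaced by one symmetrization and an elementary estimate for random signs. No Bernstein-type inequality is used or reproved, no individual residual is estimated, and all values of $\lambda$ are treated at once.

The total error bound follows as in [3].

**Theorem 2:** Suppose that $f_\rho\in\mathcal H_K$ and $\|f_\lambda-f_\rho\|_K\le c\lambda^\beta$ with $c,\beta>0$. For $0<\delta<1$, with confidence $1-\delta$,

$$\|f_{\boldsymbol z,\lambda}-f_\rho\|_K\le2\log(2/\delta)\Big\{\frac{3\kappa D}{\sqrt n\lambda}+c\lambda^\beta\Big\}. \tag{5}$$

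If $\lambda=(2\kappa D/\sqrt n)^{1/(\beta+1)}$, then on the same event

$$\|f_{\boldsymbol z,\lambda}-f_\rho\|_K\le B_n:=4\max\{c,1\}\log(2/\delta)\Big(\frac{2\kappa D}{\sqrt n}\Big)^{\frac{\beta}{\beta+1}}. \tag{6}$$

*Proof:* Let $L=\log(2/\delta)$, so that $L>2/3$. By (4) and the triangle inequality, the error is at most $5L\kappa D/(\sqrt n\lambda)+c\lambda^\beta$, which gives (5). For the stated $\lambda$ we have $\kappa D/(\sqrt n\lambda)=\lambda^\beta/2$. The error is then at most $(\frac52+\frac32c)L\lambda^\beta\le B_n$. ∎

**Remark 1:** In [3], the bound (6) is printed with $c$ in place of $\max\{c,1\}$. A change is necessary for small $c$. Let $\mathcal X$ be a single point, $d=1$ and $K=1$, and let $y=\pm1$ with equal probability. Then $f_\lambda=f_\rho=0$, so every $c>0$ is admissible. However, for odd $n$,

$$\|f_{\boldsymbol z,\lambda}-f_\rho\|_K=\frac{|\sum_iy_i|}{n(1+\lambda)}\ge\frac1{n(1+\lambda)},$$

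and the right side does not depend on $c$. This does not affect Theorem 1 of [3].

Since $\|f\|_\rho\le\kappa\|f\|_K$ by (1), we also have the following.

**Corollary 1:** Under the assumptions of Theorem 2, the bounds (5) and (6) hold for $\|f_{\boldsymbol z,\lambda}-f_\rho\|_\rho$ after their right sides are multiplied by $\kappa$.

## 4. Application to Multi-Class Classification

We recall how the classification bound of [3] is deduced. Encode class $k\in\{1,\dots,d\}$ by the vector with entry $1$ in position $k$ and $-1$ elsewhere, so that $D=\sqrt d$. Let $\operatorname{sgn}$ act on each component, with $\operatorname{sgn}(0)=1$. We use the Tsybakov-type condition that, for some $a,q>0$,

$$\rho_{\mathcal X}\Big\{x:\min_j|f_\rho^j(x)|\le C\Big\}\le aC^q\quad\text{for all }C>0. \tag{7}$$

**Corollary 2:** Assume (7) and the hypotheses of Theorem 2, and choose $\lambda$ as for (6). With confidence $1-\delta$,

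$$\|\operatorname{sgn}(f_{\boldsymbol z,\lambda})-\operatorname{sgn}(f_\rho)\|_\rho^2\le4da(\kappa B_n)^q. \tag{8}$$

*Proof:* Suppose that (6) holds. If the signs differ at $x$ in component $j$, then (1) gives

$$|f_\rho^j(x)|\le|f_{\boldsymbol z,\lambda}^j(x)-f_\rho^j(x)|\le\kappa B_n.$$

By (7), the points where some sign differs have measure at most $a(\kappa B_n)^q$. At each such point, the squared distance between the sign vectors is at most $4d$. ∎

## 5. Conclusion

The sample error bound for the vector-valued RLS follows from the two facts in (3), applied to the underlying distribution and to a pooled sample. The first application bounds the mean error. The second bounds the fluctuations by a sum with random signs whose sum of squares has a deterministic bound. This removes both the Bernstein-type inequality and the case distinction from the error analysis.

## Appendix A

**Lemma 1:** Let $v_1,\dots,v_n$ be fixed vectors in a real Hilbert space, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Then

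$$\mathbb E\cosh\Big\|\sum_i\varepsilon_iv_i\Big\|\le\exp\Big(\frac12\sum_i\|v_i\|^2\Big).$$

*Proof:* Expand $\|\sum_i\varepsilon_iv_i\|^{2k}=(\sum_{i,j}\varepsilon_i\varepsilon_j\langle v_i,v_j\rangle)^k$. Each product of signs has mean $0$ or $1$, and $|\langle v_i,v_j\rangle|\le\|v_i\|\|v_j\|$. Hence $\mathbb E\|\sum_i\varepsilon_iv_i\|^{2k}\le\mathbb E(\sum_i\varepsilon_i\|v_i\|)^{2k}$. Dividing by $(2k)!$ and summing over $k\ge0$ gives

$$\mathbb E\cosh\Big\|\sum_i\varepsilon_iv_i\Big\|\le\mathbb E\cosh\Big(\sum_i\varepsilon_i\|v_i\|\Big)=\prod_i\cosh\|v_i\|\le\prod_ie^{\|v_i\|^2/2}.\qquad∎$$

*Proof of Theorem 1:* Put $s=\kappa D/(\sqrt n\lambda)$. We may assume $s>0$, since otherwise both solutions vanish by (3). For any $g\in\mathcal H_K$, let

$$\Lambda_{\boldsymbol z}(g)=\frac1n\sum_i\xi_g(z_i)-\lambda g,\qquad h=f_{\boldsymbol z,\lambda}-g.$$

Since $\Lambda_{\boldsymbol z}(f_{\boldsymbol z,\lambda})=0$ by (3), we have $\Lambda_{\boldsymbol z}(g)=\frac1n\sum_iK_{x_i}h(x_i)+\lambda h$. The reproducing property gives $\langle\Lambda_{\boldsymbol z}(g),h\rangle_K\ge\lambda\|h\|_K^2$, and so

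$$\|f_{\boldsymbol z,\lambda}-g\|_K\le\frac1\lambda\|\Lambda_{\boldsymbol z}(g)\|_K. \tag{9}$$

This inequality is deterministic, so $g$ may depend on the sample. We use it with two choices of $g$.

*The population solution.* By (3), $\Lambda_{\boldsymbol z}(f_\lambda)$ is the average of $n$ independent centered vectors, each of variance at most $\kappa^2D^2$. Hence (9) gives

$$\mathbb E\|f_{\boldsymbol z,\lambda}-f_\lambda\|_K^2\le s^2. \tag{10}$$

*The pooled solution.* Let $\boldsymbol z'$ be an independent copy of $\boldsymbol z$, and let $g$ be the RLS solution for the empirical measure of all $2n$ examples. Put

$$v_i=\frac{\xi_g(z_i)-\xi_g(z_i')}{n\lambda}.$$

The equality in (3) reads $\lambda g=\frac1{2n}\sum_i(\xi_g(z_i)+\xi_g(z_i'))$, so $\Lambda_{\boldsymbol z}(g)=-\Lambda_{\boldsymbol z'}(g)=\frac\lambda2\sum_iv_i$. Applying (9) to both samples gives

$$\|f_{\boldsymbol z,\lambda}-f_{\boldsymbol z',\lambda}\|_K\le\Big\|\sum_iv_i\Big\|_K. \tag{11}$$

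The inequality in (3) gives

$$\sum_i\|v_i\|_K^2\le\frac2{n^2\lambda^2}\sum_i\big(\|\xi_g(z_i)\|_K^2+\|\xi_g(z_i')\|_K^2\big)\le4s^2.$$

Exchanging $z_i$ with $z_i'$ preserves the law of $(\boldsymbol z,\boldsymbol z')$. It also leaves $g$ unchanged, so it reverses the sign of $v_i$ and fixes every other $v_j$. Thus $\sum_iv_i$ has the same law as $\sum_i\varepsilon_iv_i$, where the signs are uniform, mutually independent, and independent of both samples. By (11) and Lemma 1, applied conditionally on the samples,

$$\mathbb E\cosh\big(t\|f_{\boldsymbol z,\lambda}-f_{\boldsymbol z',\lambda}\|_K\big)\le e^{2t^2s^2}\qquad\text{for all }t>0. \tag{12}$$

*The tail bound.* Let $U=\mathbb E_{\boldsymbol z'}\|f_{\boldsymbol z,\lambda}-f_{\boldsymbol z',\lambda}\|_K$. Averaging the triangle inequality over $\boldsymbol z'$ and using (10), we get

$$\|f_{\boldsymbol z,\lambda}-f_\lambda\|_K\le U+s.$$

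Jensen's inequality and (12) give $\mathbb E\cosh(tU)\le e^{2t^2s^2}$. For $u>0$, Markov's inequality with $t=u/(4s^2)$ yields

$$\mathbb P(U>u)\le2e^{2t^2s^2-tu}=2e^{-u^2/(8s^2)}.$$

Taking $u=s\sqrt{8L}$ with $L=\log(2/\delta)$ proves the first inequality in (4). The second holds because $L>2/3$ implies $1+\sqrt{8L}\le(\frac32+\sqrt{12})L<5L$. ∎
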